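# Nonparametric Latent Tree Graphical Models with Arbitrary Hidden States: Structure Learning, Rates, and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

Song, Liu, Parikh and Xing (2014) showed that kernel embeddings recover a latent tree with nonparametric leaves when the hidden variables have a known, finite number of states. We allow arbitrary hidden state spaces. The rank assumption is replaced by a link condition, whose exponent $\theta\in(0,1]$ compares how well different leaves resolve a hidden variable. For $\theta>1/3$, a polynomial-time estimator that is given no model parameters recovers a tree with $p$ leaves and edge gap $\Delta$ from $O(\Delta^{-2(1+\theta)/(3\theta-1)}\log p)$ samples. The dependence on $\Delta$ is optimal up to logarithmic factors. At $\theta=1/3$ no polynomial bound is possible, and for $\theta<1/3$ the tree is not identifiable. For finite state spaces, the same estimator retains the earlier guarantee without knowing the number of states.

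## 1 Introduction

Latent tree models explain the dependence among many measured variables through a hierarchy of unmeasured ones. They are used in phylogenetics, psychometrics and network tomography. In these applications the hidden quantities, such as traits, abilities and delays, are often continuous and have no natural parametric form.

Song et al. (2014) removed parametric assumptions from the observed variables. Their main theorem (Theorem 7) shows that neighbor joining, applied to pseudo-determinants of kernel covariance operators, recovers a tree with $p$ leaves once

$$n\gg \frac{k\log p}{\sigma_{\min}^2I_{\min}^2}.\tag{1}$$

Here $k$ is the known number of hidden states, $\sigma_{\min}$ bounds the $k$th singular values from below, and $I_{\min}$ is the shortest edge length. (Their condition (36) is printed with $I_{\min}$ unsquared, but inequality (39) in their proof needs the square.) This approach does not extend to $k=\infty$, because the singular values then tend to zero and their product vanishes.

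In this paper we answer three questions for arbitrary hidden state spaces:

- **When is the tree identifiable?** Under a link condition with exponent $\theta$, the threshold is $\theta=1/3$.
- **How many samples are needed?** Above the threshold, the optimal exponent of the inverse edge gap is $2(1+\theta)/(3\theta-1)$.
- **What must the estimator know?** It needs only the kernel and the confidence level. In the setting of (1) it uses $O(\sigma_{\min}^{-2}\min(I_{\min},1)^{-2}\log p)$ samples, and $k$ is not an input.

Existing sample bounds for latent trees mostly concern discrete or Gaussian models (Erdős et al., 1999; Mossel and Roch, 2006; Choi et al., 2011), or linear models with a fixed finite hidden dimension (Anandkumar et al., 2011; Zhang and Tan, 2021). The test of Ishteva et al. (2013) does not take $k$ as input, but its guarantee requires adjacent hidden variables to be nearly independent, with a tolerance that shrinks with $k$. Mossel et al. (2013) improve the dependence on the depth of the tree in parametric models. We do not address that question.

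For continuous nonlinear models, Li et al. (2026) obtain rank constraints when the conditional scores are affine in a finite-dimensional hidden variable. The closest work to ours is the generalized tetrad constraint of Ying et al. (2025), which builds on the bridge functions of Miao et al. (2018). Assuming completeness and the existence of exact bridge functions, they test whether four variables are independent given one hidden variable. We borrow their idea that a bridge between two variables must be valid against both of the others. In our setting exact bridges need not exist, and the cost of approximating them produces the threshold. To our knowledge, the threshold and the matching rates are new.

Section 2 states the model and Section 3 outlines the method. Section 4 constructs approximate bridges, Section 5 proves the recovery theorem, and Section 6 proves the lower bounds. The appendices contain a perturbation bound and continuous examples.

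## 2 Latent Tree Graphical Models

Let $\mathcal T^*$ be a tree with $p\ge4$ leaves whose internal nodes have degree three. Each node $v$ carries a variable $X_v$ in a standard Borel space. Given the variable at an internal node, its three branches are independent. We observe $n\ge 2$ independent copies of the leaf variables.

Fix a measurable kernel with $K(x,x)\le1$, separable RKHS $\mathcal F$ and feature map $\phi$. For leaves $s,t$ and a hidden node $h$, put

$$\phi_s=\phi(X_s)-\mathbb E\phi(X_s),\qquad C_{st}=\mathbb E[\phi_s\otimes\phi_t],\qquad A_{hs}f=\mathbb E[\langle f,\phi_s\rangle\mid X_h].$$

The operator $A_{hs}:\mathcal F\to L^2(X_h)$ has norm at most one. By conditional independence,

$$C_{st}=A_{hs}^*A_{ht}\quad\text{whenever $h$ lies on the path from $s$ to $t$.}\tag{2}$$

We write $\|M\|$ for the operator norm, $M^\dagger$ for the pseudo-inverse, and $|M|_r$ for the product of the $r$ largest singular values.

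A *quartet* is a set of four leaves. The tree induces a split $ss'|tt'$ of it. The paths from $s,s'$ towards $t$ merge at a node $h$, and those from $t,t'$ towards $s$ merge at a node $g$. We call $h$ and $g$ the *junctions*, and call the two leaves merging at a junction its *near* leaves.

**Definition 1 (Regular quartet).** Let $\theta,\Delta\in(0,1]$ and $L\ge1$. A quartet is $(\theta,L,\Delta)$-regular if it satisfies the following two conditions.

**(A1) Link.** For each junction $v$, each near leaf $i$ of $v$, and each leaf $j$ of the quartet,

$$\|A_{vj}^*u\|\le L\,\|A_{vi}^*u\|^{\theta}\,\|u\|^{1-\theta}\qquad\text{for all }u\in L^2(X_v).$$

**(A2) Gap.** At least one of $C_{s's}-A_{gs'}^*A_{gs}$ and $C_{t't}-A_{ht'}^*A_{ht}$ has norm at least $\Delta$.

Condition (A1) says that a hidden feature which is nearly invisible to a near leaf is also nearly invisible to the others. Comparisons of this type are standard in ill-posed inverse problems (Chen and Reiss, 2011). The condition places no lower bound on singular values and allows state spaces to differ between nodes. The operators in (A2) are expected conditional covariances of a pair given the far junction. Both vanish if the central path is contracted. Appendix B verifies the two conditions for nonlinear models with continuous hidden states.

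The *strength* of a quartet is the minimum of $\|C_{ij}\|$ over its six pairs. A quartet is *short* if it consists of a nearest leaf, in number of edges, from each of the four subtrees around an internal edge. Let $\tau$ be the smallest strength of a short quartet.

For comparison, we record the setting of Song et al.

**(F) Finite states.** Each hidden variable takes at most $k$ values, and the uncentered covariance operator of every pair of leaves has $k$th singular value at least $\sigma_{\min}>0$. Every internal edge has length $-\log|\det P|\ge I_{\min}>0$, where $P$ is its conditional expectation operator in orthonormal bases.

This length is their tree metric, restricted to internal edges.

## 3 Overview of Our Technique

If $s$ and $t$ merge at a junction, the features of $s$ can be imitated by features of $t$, as far as the other two leaves can tell. At noise level $\eta$, the imitation needs an operator of norm $B\asymp\eta^{-(1-\theta)/(1+\theta)}$. If $s$ and $t$ lie on opposite sides of the split, an equally cheap imitation forces $\Delta\lesssim\eta B^2$. Since

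$$\eta B^2\asymp\eta^{(3\theta-1)/(1+\theta)},$$

the cheapest pair reveals the split when $\theta>1/3$. The analysis uses the fact that approximation errors enter as products, as in doubly robust estimation (Bennett et al., 2023).

For the lower bounds, we start from two models on different trees and cancel their difference by adding hidden coordinates. Condition (A1) forces each new coordinate to be faintly visible from every leaf. This creates a smaller difference, which we cancel in the other model, and so on. For $\theta<1/3$ the process continues forever and leaves no difference. For $\theta>1/3$ it stalls at the level given by the upper bound.

## 4 Approximate Bridge Operators

For $\eta>0$, define

$$\lambda=(\eta/L)^{1/(1+\theta)},\qquad B=L\lambda^{\theta-1}.$$

Then

$$(L\lambda^\theta)^2=\eta B,\qquad \eta B^2=\big(L^4\eta^{3\theta-1}\big)^{1/(1+\theta)}.\tag{3}$$

**Lemma 2.** *Assume (A1). Fix a junction $v$ and a near leaf $i$, and write $A_j=A_{vj}$. There is an orthogonal projection $\Pi_i$ such that, for every leaf $j$ of the quartet, some operator $W_{ij}$ satisfies*

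$$A_j=A_iW_{ij}+\Pi_iA_j,\qquad \|W_{ij}\|\le B,\qquad \|\Pi_iA_j\|\le\sqrt{\eta B}.$$

*Proof.* Let $\Pi_i$ be the spectral projection of $A_iA_i^*$ on $[0,\lambda^2)$. For $u$ in its range, $\|A_i^*u\|\le\lambda\|u\|$, so (A1) gives $\|A_j^*u\|\le L\lambda^\theta\|u\|$. This is the last claim.

Let $J=A_i^*(A_iA_i^*)^{-1}(I-\Pi_i)$, with the inverse taken on the range of $I-\Pi_i$. Then $A_iJ=I-\Pi_i$, $\|J\|\le1/\lambda$, and $JA_i$ is an orthogonal projection. Set $W_{ij}=JA_j$. The decomposition holds, and (A1) gives

$$\|W_{ij}^*f\|=\|A_j^*J^*f\|\le L\|(JA_i)^*f\|^\theta\|J^*f\|^{1-\theta}\le B\|f\|.\qquad\square$$

## 5 Structure Learning

### 5.1 Empirical Covariance Operators and Their Concentration

Fix $\delta\in(0,1)$. Let $m=\lfloor n/2\rfloor$, $\Gamma=\log(2p^2/\delta)$ and $\eta=5\sqrt{\Gamma/m}$, so that $\eta^2\le75\Gamma/n$. Define

$$\widehat C_{st}=\frac1{m}\sum_{l=1}^m\frac12\big(\phi(x_s^{2l})-\phi(x_s^{2l-1})\big)\otimes\big(\phi(x_t^{2l})-\phi(x_t^{2l-1})\big).$$

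**Lemma 3.** *With probability at least $1-\delta$, all pairs $s\ne t$ satisfy $\|\widehat C_{st}-C_{st}\|_{HS}\le\eta$ and, if $C_{st}$ has finite rank,*

$$\big|\operatorname{tr}\big(C_{st}^\dagger(\widehat C_{st}-C_{st})\big)\big|\le\eta\|C_{st}^\dagger\|.$$

*Proof.* The summands are independent, with mean $C_{st}$, rank at most one and norm at most $2$. Hence $\mathbb E\|\widehat C_{st}-C_{st}\|_{HS}\le2/\sqrt m$. By McDiarmid's inequality, the norm exceeds its mean by $3\sqrt{\Gamma/m}$ with probability at most $e^{-\Gamma}$.

The summands of $\operatorname{tr}(C_{st}^\dagger\widehat C_{st})$ are bounded by $2\|C_{st}^\dagger\|$. By Hoeffding's inequality, the second bound fails with probability at most $2e^{-\Gamma}$. A union bound over pairs finishes the proof. $\square$

### 5.2 Quartet Test

The test has two steps. The first detects finite rank and then uses the determinant criterion of Anandkumar et al. (2011) and Song et al. (2014). The second handles the general case.

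**Step 1.** For each candidate split $ab|cd$, let $r$ be the number of singular values larger than $2\eta$ of

$$\begin{pmatrix}\widehat C_{ac}&\widehat C_{ad}\\ \widehat C_{bc}&\widehat C_{bd}\end{pmatrix}.$$

Call the split *certified* if $r\ge1$ and each of the four blocks has $r$th singular value at least $3\eta$. If any split is certified, return a certified split maximizing $|\widehat C_{ab}|_r|\widehat C_{cd}|_r$.

**Step 2.** Otherwise, for each pair $a,b$ with remaining leaves $c,d$, put $R_x=\binom{\widehat C_{cx}}{\widehat C_{dx}}$ for $x\in\{a,b\}$, and

$$\operatorname{cost}(a\to b)=\big\|(R_bR_b^*+\eta^2I)^{-1/2}R_a\big\|.$$

Choose a pair minimizing $\max\{\operatorname{cost}(a\to b),\operatorname{cost}(b\to a)\}$ and return $ab|cd$.

The minimum-norm solution of a linear system gives the equivalent formula

$$\operatorname{cost}(a\to b)=\min\Big\{\Big\|\binom{W}{E}\Big\|:\ R_a=R_bW+\eta E\Big\}.\tag{4}$$

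**Theorem 4.** *On the event of Lemma 3, the test returns the true split in each of the following cases:*

*(a) the quartet is $(\theta,L,\Delta)$-regular, $\theta>1/3$ and $60\eta B^2\le\Delta$;*

*(b) (F) holds and $30\eta\le\sigma_{\min}\min(I_{\min},1)$.*

*Proof of (a).* By (3), the hypothesis implies $\eta<1$ and hence $B\ge1$. Let the true split be $ss'|tt'$. Name its sides so that $D=C_{s's}-A_{s'}^*A_s$ has norm at least $\Delta$, where $A_j=A_{gj}$ and $g$ is the junction of $t,t'$.

*True pairs are cheap.* For $e\in\{s,s'\}$, equation (2) and Lemma 2 give

$$\|C_{et'}-C_{et}W_{tt'}\|=\|(\Pi_tA_e)^*\Pi_tA_{t'}\|\le\eta B.$$

Thus $\|\widehat C_{et'}-\widehat C_{et}W_{tt'}\|\le3\eta B$, and (4) yields $\operatorname{cost}(t'\to t)\le\sqrt{19}\,B<5B$. This argument uses only (A1), so it applies to both true pairs in both directions.

*A bound on the gap.* Consider the false split $s't'|st$. Its population matrix is

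$$N=\begin{pmatrix}C_{s's}&C_{s't}\\ C_{t's}&C_{t't}\end{pmatrix}=\begin{pmatrix}A_{s'}^*\\A_{t'}^*\end{pmatrix}\begin{pmatrix}A_s&A_t\end{pmatrix}+\begin{pmatrix}D&0\\0&0\end{pmatrix},$$

and its estimate satisfies $\|\widehat N-N\|\le2\eta$. Put $\mathbf v=\binom{I}{-W_{t's'}}$, so that $\|\mathbf v\|\le\sqrt2B$. For any operator $W$, let $\mathbf w=\binom I{-W}$. Lemma 2 gives

$$\mathbf v^*N\mathbf w=D+(\Pi_{t'}A_{s'})^*\,\Pi_{t'}(A_s-A_tW),$$

and therefore

$$\Delta\le\|\mathbf v^*N\mathbf w\|+\eta B(1+\|W\|).\tag{5}$$

*False pairs are expensive.* Suppose $\operatorname{cost}(s\to t)\le5B$. By (4), some $W$ has $\|W\|\le5B$ and $\|\widehat N\mathbf w\|\le5\eta B$. Then $\|N\mathbf w\|\le(5+2\sqrt{26})\eta B$, and (5) gives $\Delta\le28\eta B^2$, a contradiction. Exchanging $s$ with $s'$ or $t$ with $t'$ covers every false pair. So Step 2 is correct whenever it is reached.

*False splits are not certified.* Suppose $s't'|st$ is certified with rank $r$. Let $M$ be the rank-$r$ truncation of $\widehat N$, so that $\|M-\widehat N\|\le2\eta$ and $\|M-N\|\le4\eta$. Its lower right block has $\sigma_r(M_{22})\ge\eta$. Since $M$ and $M_{22}$ have the same rank,

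$$M=M_{\cdot2}\,M_{22}^\dagger\,M_{2\cdot},$$

where $M_{\cdot2}$ and $M_{2\cdot}$ are the second block column and row.

Take $W=W_{ts}$. Then $N_{2\cdot}\mathbf w=A_{t'}^*\Pi_tA_s$ and $\mathbf v^*N_{\cdot2}=A_{s'}^*\Pi_{t'}A_t$ both have norm at most $\eta B$. With $M$ in place of $N$, both norms are at most $(1+4\sqrt2)\eta B\le7\eta B$. Hence

$$\|\mathbf v^*N\mathbf w\|\le(7\eta B)^2/\eta+8\eta B^2=57\eta B^2.$$

Now (5) gives $\Delta\le59\eta B^2$, a contradiction. The other false split is symmetric, so Step 1 can only return the true split.

*Proof of (b).* Centering is a rank-one perturbation. Together with (2), this shows that every $C_{ij}$ has rank $k-1$ and $\sigma_{k-1}(C_{ij})\ge\sigma_{\min}$. In particular every hidden variable has exactly $k$ states, and $k\ge2$ because $I_{\min}>0$.

Each empirical block has $\sigma_{k-1}\ge29\eta$ and $\sigma_k\le\eta$. So every certified split has $r=k-1$. The population matrix of the true split factors through the mean-zero functions of a junction and has rank $k-1$. The true split is therefore certified.

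Let $P$ be the conditional expectation from $g$ to $h$, restricted to mean-zero functions. Then $C_{st}=A_{hs}^*PA_{gt}$ and $|\det P|\le e^{-I_{\min}}$. Determinants multiply on these $r$-dimensional spaces, so

$$|C_{st}|_r|C_{s't'}|_r=|C_{st'}|_r|C_{s't}|_r=|\det P|^2\,|C_{ss'}|_r|C_{tt'}|_r.$$

The true split thus wins by at least $2I_{\min}$ on the logarithmic scale. By Lemma 9 in Appendix A, estimation changes this margin by at most $8\eta/\sigma_{\min}<2I_{\min}$. $\square$

### 5.3 Structure Learning Algorithm

The *dyadic closure* of a set of quartet splits is obtained by repeatedly applying two rules:

- $ab|cd$ and $ab|ce$ imply $ab|de$;
- $ab|cd$ and $ac|de$ imply $ab|ce$, $ab|de$ and $bc|de$.

We use the following result of Erdős et al. (1999). If every split in a set is valid for a binary tree, so is every split in its closure. If the set also contains the splits of all short quartets, its closure contains every quartet split of the tree. The closure, and the tree determined by it, can be computed in polynomial time.

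**Algorithm 1.**

1. Sort the quartets by decreasing empirical strength $\min_{i\neq j}\|\widehat C_{ij}\|$.
2. In this order, apply the quartet test, add the resulting split to a list, and update the dyadic closure of the list.
3. Stop when the closure first contains a split of every quartet. Output the corresponding tree, or report failure if there is none.

All empirical operators act on spans of sample features. The algorithm therefore needs only polynomially many operations on matrices of size $O(n)$ obtained from Gram matrices.

**Theorem 5 (Sparsistency).** *Let $\Gamma=\log(2p^2/\delta)$. Algorithm 1 outputs $\mathcal T^*$ with probability at least $1-\delta$ under any one of the following conditions.*

*(i) Every quartet is $(\theta,L,\Delta)$-regular, $\theta>1/3$, and*

$$n\ge75\,\Big[L^4\,(60/\Delta)^{1+\theta}\Big]^{2/(3\theta-1)}\,\Gamma.\tag{6}$$

*(ii) Every quartet of strength at least $\tau/2$ is $(\theta,L,\Delta)$-regular, $\theta>1/3$, (6) holds, and $n\ge1200\,\Gamma/\tau^2$.*

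*(iii) (F) holds and $n\ge67500\,\Gamma\big/\big(\sigma_{\min}\min(I_{\min},1)\big)^2$.*

Parts (i) and (ii) do not restrict the hidden state spaces, and (ii) assumes nothing about quartets that contain a weakly dependent pair. Part (iii) covers the setting of Song et al. For $I_{\min}\le1$, it removes the factor $k$ from (1).

*Proof.* Work on the event of Lemma 3. By (3) and $\eta^2\le75\Gamma/n$, condition (6) implies $60\eta B^2\le\Delta$. Likewise, the bound in (iii) implies the hypothesis of Theorem 4(b). In cases (i) and (iii), every tested split is therefore correct, and so is the output.

In case (ii), $\eta\le\tau/4$, so every short quartet has empirical strength at least $3\tau/4$. Every quartet processed no later than the last short quartet has true strength at least $\tau/2$ and is resolved correctly. Up to that point the closure contains only valid splits, and by that point it contains all of them. $\square$

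## 6 Lower Bounds

Let $p=4$, let the leaves be real-valued with a joint density, and take the Gaussian kernel $K(x,x')=e^{-(x-x')^2/2}$. Let $n^*(\theta,\Delta)$ be the least sample size at which some estimator recovers the tree with probability at least $2/3$ in every $(\theta,1,\Delta)$-regular model. The estimator is unrestricted and need not use covariance operators.

**Theorem 6.** *There are constants $c,C>0$, depending only on $\theta$, such that the following hold for all sufficiently small $\Delta>0$.*

*(a) If $\theta<1/3$, two $(\theta,1,\Delta)$-regular models on different trees have the same observed distribution.*

*(b) If $\theta=1/3$, then $n^*(\theta,\Delta)\ge\exp\big(c\log^2(1/\Delta)\big)$.*

*(c) If $1/3<\theta\le1$, then $n^*(\theta,\Delta)\ge\Delta^{-2(1+\theta)/(3\theta-1)}\big/\log^{C}(1/\Delta)$.*

In this section, leaves are denoted by $i,j$, and $t$ counts generations. The constants $c,C$ may change from line to line. For a polynomial, $\|\cdot\|_1$ is the sum of the absolute values of its coefficients.

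### 6.1 A Telescoping Identity

Fix $\theta<1$, and put $\vartheta=\max(\theta,1/3)$ and $\rho=(1-\vartheta)/(2\vartheta)\in(0,1]$. Choose $a>0$ with $a^\rho\le1/4$, and define

$$a_t=a^{1+\rho+\dots+\rho^t},\qquad \beta_t=\frac{a_ta_{t+1}}{a^2},\qquad \varepsilon_t=\beta_ta_{t+1},\qquad \gamma_t=(1-4\beta_t^2)^{-1/2}.$$

Since $a_{t+1}=a\,a_t^\rho$ and $a_t\le a$, we have

$$\varepsilon_t=a_t^{1+2\rho}=a_t^{1/\vartheta},\quad \beta_t\le\min\Big(\frac14,\frac{a_{t+1}}{a_t}\Big),\quad \gamma_t\le2,\quad a_{t+1}\beta_{t+1}=\varepsilon_t\frac{a_{t+2}}{a_t}.\tag{7}$$

Take a forest with four roots in which every node $v$ has five children $v0,\dots,v4$. This forest only indexes coordinates and is unrelated to the latent tree. Write $|v|$ for the generation of $v$, with the roots in generation $0$.

For each leaf $i$, introduce formal variables $x_i$ and $z_{v,i}$, and let $z_v=\sum_{i=1}^4z_{v,i}$. We define linear forms $r_v$ and $f_v$ in these variables. At the four roots, $r_v$ equals

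$$a(x_1-x_2),\quad a(x_3-x_4),\quad a(x_1+x_3),\quad a(x_2+x_4).$$

For $|v|=t$ and $1\le i\le4$, set

$$f_v=\gamma_tr_v+\varepsilon_tz_v,\qquad r_{v0}=\varepsilon_tz_v,\qquad r_{vi}=\beta_t\gamma_tr_v+a_{t+1}z_{v,i}.$$

Fix a last generation $T$. We allow $T=\infty$ only when $\theta<1/3$ and $150a^{1-3\theta}<1$. Let $\mathcal V_0$ and $\mathcal V_1$ be the nodes of even and odd generation at most $T$. Define

$$g_0=a(x_1+x_2),\quad g_0'=a(x_3+x_4),\quad g_1=a(x_1+x_3),\quad g_1'=a(x_2+x_4),$$

$$Q_e=g_e^2+g_e'^2+\sum_{v\in\mathcal V_e}f_v^2\qquad(e=0,1).$$

**Lemma 7.** *Let $|v|=t$.*

*(i) $\|r_v\|_1\le4\cdot3^ta_t$ and $\|f_v\|_1\le12\cdot3^ta_t$.*

*(ii) The variable $z_{v,i}$ occurs in $f_w$ only if $w$ is $v$ or a descendant of $v$. Its coefficient in $f_v$ is $\varepsilon_t$. If $|w|=t+d$ with $d\ge2$, its coefficient in $f_w$ has absolute value at most $2^d\varepsilon_ta_{t+d}/a_t$.*

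*(iii) In $Q_0-Q_1$, the coefficient of any product of two distinct variables has absolute value at most $C\,45^Ta_T^{2+2\rho}$ if $T<\infty$, and is zero if $T=\infty$.*

*Proof.* Part (i) follows by induction from $\beta_ta_t\le a_{t+1}$, $\varepsilon_t\le a_{t+1}$ and $\gamma_t\le2$.

For (ii), the coefficient of $z_{v,i}$ in each $r_{vj}$ is at most $a_{t+1}$. Its coefficient in $f_w$ is therefore at most $2^da_{t+1}\beta_{t+1}\cdots\beta_{t+d-1}$. Now apply (7).

For (iii), the identities $\gamma_t^2=1+4\beta_t^2\gamma_t^2$ and $\varepsilon_t=\beta_ta_{t+1}$ give

$$f_v^2=r_v^2+\sum_{j=0}^4r_{vj}^2-a_{t+1}^2\sum_{i=1}^4z_{v,i}^2.$$

Sum this over the generations $t<T$ with alternating signs, discarding squares of single variables. The sum telescopes, and the root terms cancel the cross terms of $g_0^2+g_0'^2-g_1^2-g_1'^2$. Thus $Q_0-Q_1$ has the same cross terms as

$$(-1)^T\sum_{|v|=T}(f_v^2-r_v^2)=(-1)^T\sum_{|v|=T}\big(4\beta_T^2\gamma_T^2r_v^2+2\gamma_T\varepsilon_Tr_vz_v+\varepsilon_T^2z_v^2\big).$$

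By (i) and $\beta_T^2a_T^2\le a_T\varepsilon_T$, the norm $\|\cdot\|_1$ of this polynomial is at most $C45^Ta_T\varepsilon_T=C45^Ta_T^{2+2\rho}$. In the infinite case $a_T=a^{T+1}$ and $a<1/150$, so the series converge absolutely and the bound tends to zero. $\square$

### 6.2 Two Latent Tree Models

Put

$$\Lambda=1+\sum_{t\le T}150^t\varepsilon_t^{\vartheta-\theta}<\infty,\qquad \kappa=(C_0\Lambda)^{-1/(1-\theta)},$$

where $C_0$ is a sufficiently large constant. Note that $a_t=\varepsilon_t^\vartheta\le\varepsilon_t^{\vartheta-\theta}$.

In model $e\in\{0,1\}$, let $Y$, $Y'$ and the coordinates of $G=(G_v)_{v\in\mathcal V_e}$ be independent. Each equals $0$ with probability $2/3$ and $\pm\sqrt3$ with probability $1/6$ each. Their first four moments are those of a standard normal variable.

The two hidden variables are $(Y,G)$ and $(Y',G)$. The first is adjacent to leaves $1,2$ in model $0$, and to leaves $1,3$ in model $1$. The second is adjacent to the remaining leaves.

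The *labels* of leaf $i$ are $x_i$, which we assign to generation $0$, and the $z_{v,i}$ with $|v|\le T$. Give a label $x$ of generation $t$ a probability $w_x$ proportional to $10^{-t}$. Then $w_x\ge10^{-t}/9$. Let $\xi_x$ be the coefficient of $x$ in

$$\kappa\Big(Yg_e+Y'g_e'+\sum_{v\in\mathcal V_e}G_vf_v\Big).$$

Given the hidden variables, each leaf independently draws a signed label $(x,\pm)$ with probability $(w_x\pm\xi_x)/2$. This law depends only on the adjacent hidden variable. Finally, encode the signed labels of each leaf by distinct integers, in the same way in both models. The observation is the code plus an independent uniform variable $U$ on $[0,1)$.

**Lemma 8.** *Both models are well defined and $(\theta,1,c_0\kappa^2a^2)$-regular, where $c_0\in(0,1]$ is an absolute constant. Their observed laws coincide if $T=\infty$. Otherwise their Kullback–Leibler divergence is at most $C^{T+1}a_T^{4+4\rho}$.*

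*Proof.* By Lemma 7(i) and (ii), a label of generation $t$ has $|\xi_x|\le C\kappa\Lambda10^{-t}$. For large $C_0$ this gives $|\xi_x|\le w_x/2$, so the probabilities are valid.

*Observed laws.* Fix one label at each leaf and signs $\omega_i=\pm1$. Let $w_i$ and $\zeta_i=\xi_i/w_i$ refer to the chosen label at leaf $i$, and put $S_{ij}=\mathbb E\zeta_i\zeta_j$. The hidden coordinates are symmetric and have zero fourth cumulant. The probability of this outcome is therefore $\prod_i(w_i/2)$ times

$$\mathbb E\prod_i(1+\omega_i\zeta_i)=1+\sum_{i<j}\omega_i\omega_jS_{ij}+\omega_1\omega_2\omega_3\omega_4\,(S_{12}S_{34}+S_{13}S_{24}+S_{14}S_{23}).$$

This factor is at least $1/16$, and $|S_{ij}|\le1/4$.

For distinct labels $x,x'$, the quantity $2\mathbb E\xi_x\xi_{x'}$ is the coefficient of $xx'$ in $\kappa^2Q_e$. By Lemma 7(iii), the two laws agree if $T=\infty$. Otherwise their likelihood ratio is uniformly within $C^{T+1}a_T^{2+2\rho}$ of one. Bounding the divergence by $\chi^2$ proves the last claim.

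*Kernel norms.* Let $\mu_l=\mathbb E\phi(l+U)$ for $l\in\mathbb Z$. For summable coefficients $d_l$,

$$\Big\|\sum_ld_l\mu_l\Big\|^2=\int\Big|\sum_ld_le^{\mathrm il\omega}\Big|^2\,|\mathbb Ee^{\mathrm i\omega U}|^2\,\frac{e^{-\omega^2/2}}{\sqrt{2\pi}}\,d\omega\asymp\sum_ld_l^2.\tag{8}$$

Indeed, the $2\pi$-periodization of the weight is bounded above and away from zero. Put $\nu_x=(\mu_{(x,+)}-\mu_{(x,-)})/2$. Given the hidden variables, $\phi_i$ has mean $\sum_x\xi_x\nu_x$, summed over the labels of leaf $i$.

*Gap.* Let $i,j$ be adjacent to $(Y,G)$. Their conditional covariance given $(Y',G)$ is $\kappa^2a^2\,\nu_{x_i}\otimes\nu_{x_j}$. By (8), its norm is at least $c_0\kappa^2a^2$.

*Link.* We treat the junction $h$ carrying $(Y,G)$. The other junction is handled identically. Let $i$ be a near leaf and $u\in L^2(Y,G)$. Put $y=\mathbb E[uY]$, put $c_v=\mathbb E[uG_v]$ for $v\in\mathcal V_e$, and set $c_v=0$ otherwise. Bessel's inequality gives $y^2+\sum c_v^2\le\|u\|^2$.

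Let $b_j$ be the vector of coefficients of the labels of leaf $j$ in $yg_e+\sum c_vf_v$. By (8), $\|A_{hj}^*u\|\asymp\kappa\|b_j\|_2$. Define

$$\alpha_t=a_t\sum_{|v|=t}|c_v|,\qquad \Phi=\sum_t4^t\alpha_t.$$

Generation $t$ has $4\cdot5^t$ nodes, so Cauchy–Schwarz gives

$$\alpha_t\le2\cdot3^t\varepsilon_t^\vartheta\|u\|.\tag{9}$$

In particular $\Phi\le C\Lambda\|u\|<\infty$.

Next read off the coefficient of $z_{v,i}$ for $v\in\mathcal V_e$ with $|v|=t$. The children of $v$ have the other parity and contribute nothing. By Lemma 7(ii),

$$\varepsilon_t|c_v|\le|b_i(z_{v,i})|+\frac{\varepsilon_t}{a_t}\sum_{d\ge2}2^da_{t+d}\sum_{\substack{w\text{ below }v\\|w|=t+d}}|c_w|.$$

Multiplying by $a_t/\varepsilon_t$ and summing over the generation yields

$$\alpha_t\le2\cdot3^t\varepsilon_t^{\vartheta-1}\|b_i\|_2+\sum_{d\ge2}2^d\alpha_{t+d}.\tag{10}$$

This also holds for generations of the other parity, where $\alpha_t=0$.

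Put $Z=\|b_i\|_2^\theta\|u\|^{1-\theta}$. A minimum is at most a weighted geometric mean, so (9) and (10) imply

$$\alpha_t\le2\cdot3^t\varepsilon_t^{\vartheta-\theta}Z+\sum_{d\ge2}2^d\alpha_{t+d}.$$

Multiply by $4^t$ and sum over $t$. Since $\sum_{d\ge2}2^{-d}=1/2$, we obtain $\Phi\le2\Lambda Z+\Phi/2$. Thus $\Phi\le4\Lambda Z$.

By Lemma 7(i), $\|\sum c_vf_v\|_1\le12\Phi$. The coefficient of $x_i$ therefore gives $a|y|\le\|b_i\|_2+12\Phi$, and hence

$$\|b_j\|_2\le a|y|+12\Phi\le\|b_i\|_2+24\Phi.$$

The first of these inequalities also gives $\|b_i\|_2\le C\Lambda\|u\|$, so $\|b_i\|_2\le C\Lambda Z$. We conclude that $\|b_j\|_2\le C\Lambda Z$, that is,

$$\|A_{hj}^*u\|\le C\Lambda\kappa^{1-\theta}\,\|A_{hi}^*u\|^\theta\|u\|^{1-\theta}.$$

The leading constant equals $C/C_0$, which is at most one for large $C_0$. $\square$

### 6.3 Proof of Theorem 6

For (a), take $T=\infty$ in Lemma 8.

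For the other parts, suppose two models on different trees have divergence at most $d$ per sample. If $nd\le1/8$, Pinsker's inequality shows that every estimator errs with probability at least $3/8$ under one of them. Hence $n^*\ge1/(8d)$.

Let $1/3\le\theta<1$. Then $\vartheta=\theta$, so $\kappa$ does not depend on $a$, and $1\le1/\kappa\le C^{T+1}$. Given $\Delta$ and $T$, set $a=\sqrt{\Delta/c_0}/\kappa$. For the choices of $T$ below, $a\to0$ as $\Delta\to0$, so the construction applies.

For (b), we have $\rho=1$. Take $T=\lfloor c\log(1/\Delta)\rfloor$, with $c$ small enough that $a\le\Delta^{1/4}$. For small $\Delta$, the divergence is at most $(Ca^8)^{T+1}\le\Delta^{T+1}$, as required.

For (c) with $\theta<1$, we have $\rho<1$. Take $T=\lceil\log\log(1/\Delta)/\log(1/\rho)\rceil$. Then $C^{T+1}$ is polylogarithmic in $1/\Delta$. Since $a\ge\sqrt\Delta$, we have $a^{-\rho^{T+1}}\le e$ and so $a_T\le Ca^{1/(1-\rho)}$. The divergence is at most

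$$\Delta^{2(1+\rho)/(1-\rho)}\log^C(1/\Delta),\qquad\text{where}\quad\frac{1+\rho}{1-\rho}=\frac{1+\theta}{3\theta-1}.$$

For $\theta=1$, omit the forest, take $\kappa=1$, and use the same two codes at every leaf. At each junction the near leaves have identical operators and the far leaves have zero operators, so (A1) holds with $L=1$. The calculations in Lemma 8 give a gap of at least $c_0a^2$ and a divergence of $O(a^4)$. Hence $n^*\ge c\Delta^{-2}$. $\square$

## 7 Conclusions

Kernel covariance operators recover latent trees over arbitrary hidden state spaces when the link exponent exceeds $1/3$. In that range, pairwise statistics attain the best possible exponent of the edge gap. Below it, even the full observed distribution can fail to determine the tree. We leave open whether the tree is identifiable at exactly $\theta=1/3$. Our lower bounds use four leaves, so they also leave open the optimal joint dependence on $p$, $L$ and $\Delta$.

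## A Perturbation of the Pseudo-determinant

**Lemma 9.** *Let $C$ have rank $r$ and $\sigma_r(C)\ge\sigma$. Let $\widehat C=C+E$, where $\|E\|_{HS}\le\eta$, $|\operatorname{tr}(C^\dagger E)|\le x$ and $x=\eta/\sigma\le1/30$. Then $\big|\log|\widehat C|_r-\log|C|_r\big|\le2x$.*

*Proof.* We use two standard facts. For isometries $U,V:\mathbb R^r\to\mathcal F$, we have $|\det(U^*MV)|\le|M|_r$. For $\|X\|_{HS}\le1/2$, the power series of the logarithm gives $\log\det(I+X)\ge\operatorname{tr}X-\|X\|_{HS}^2$.

Taking $U,V$ to be the singular vectors of $C$ gives

$$\log|\widehat C|_r-\log|C|_r\ge-x-x^2.$$

Let $\widehat C_r$ be the rank-$r$ truncation of $\widehat C$. Then $\|\widehat C_r^\dagger\|\le2/\sigma$ and $\|\widehat C_r-C\|_{HS}\le2\eta$. Taking its singular vectors gives

$$\log|\widehat C|_r-\log|C|_r\le\operatorname{tr}(\widehat C_r^\dagger E)+4x^2.$$

For finite-rank operators, Wedin (1973) shows that

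$$\|M^\dagger-N^\dagger\|_{HS}\le3\max(\|M^\dagger\|,\|N^\dagger\|)^2\,\|M-N\|_{HS}.$$

Hence $\operatorname{tr}(\widehat C_r^\dagger E)\le x+24x^2$. Finally, $x+28x^2\le2x$. $\square$

## B Examples with Continuous Hidden States

**Nonlinear dynamics.** Let every variable take values in the circle $\mathbb R/\mathbb Z$, and give the root a smooth positive density. Along each edge $e$, let

$$X_{\rm child}=\psi_e(X_{\rm parent}+W_e).$$

Here $\psi_e$ is an unknown smooth diffeomorphism. The noises $W_e$ are independent, with unknown laws whose Fourier coefficients satisfy $|\chi_e(m)|\asymp(1+|m|)^{-\alpha}$ for some $\alpha>0$. Use the kernel with Fourier coefficients $c_r\max(1,|m|)^{-2r}$, where $r>1/2$ and $c_r$ is chosen so that $K(x,x)=1$. Its RKHS is the Sobolev space $H^r$.

All marginal densities are smooth and positive. Conditional expectation along an edge, in either direction, is composed of a convolution, a change of variables, and multiplications by smooth positive functions. It is therefore an isomorphism $H^b\to H^{b+\alpha}$ for every $b$. By duality, mean-zero $u$ satisfy

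$$\|A_{hj}^*u\|\asymp\|u\|_{H^{-r-\alpha d(h,j)}},$$

where $d$ is graph distance. For a quartet of diameter at most $D$, Sobolev interpolation gives (A1) with

$$\theta=\frac{r+\alpha}{r+\alpha D}.$$

This exceeds $1/3$ whenever $r\ge\alpha D/2$.

The first operator in (A2) equals $A_{hs'}^*(I-P^*P)A_{hs}$, where the conditional expectation $P:L^2(X_h)\to L^2(X_g)$ is compact. It is nonzero, because both $A_{hs}$ and $A_{hs'}$ have dense range in the infinite-dimensional space of mean-zero functions. Thus Theorem 5(i) applies to every such model when $r$ is large enough. All the covariance operators have infinite rank, so (F) fails.

**Growing trees.** Suppose in addition that the root is uniform, each $\psi_e$ is the identity, and the noise laws come from a fixed finite list. Suppose also that short quartets have bounded diameter, as in a hidden Markov chain. Then

$$\Big(\min_e|\chi_e(1)|\Big)^{d(s,t)}\le\frac{\|C_{st}\|}{c_r}\le\Big(\max_e\sup_{m\ne0}|\chi_e(m)|\Big)^{d(s,t)},$$

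and both bases lie in $(0,1)$. Quartets of strength at least $\tau/2$ therefore have diameter bounded independently of $p$ and $r$, and have only finitely many possible laws. For a sufficiently large fixed $r$, Theorem 5(ii) applies with constants independent of $p$. Hence $O(\log(p/\delta))$ samples suffice.
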